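\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\bp}{\bar\varphi}
\newcommand{\bu}{\bar u}
\newcommand{\bv}{\bar v}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\oQ}{\overline Q}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\Ucr}{\mathcal U_{\rm cr}}
\newcommand{\WW}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
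\newcommand{\TT}{\mathcal T}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\Greg}{\Gamma_{\rm reg}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Second-order optimality conditions for a Caginalp system with thermal
memory and double obstacle potential at states with few free boundary
singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Colli, Gilardi, Signori and Sprekels derived first-order necessary conditions
for the optimal control of a Caginalp system with thermal memory and double
obstacle potential. Under their hypotheses, we show that the multiplier can be
chosen as a measure satisfying complementarity and slackness conditions.
Our main results concern smoother data and states whose driving force is
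nondegenerate on the pure phases. In this problem every nonempty free boundary
has singular points. Let $N(r)$ count the parabolic cubes of size $r$ in which
the state looks singular. If $r^3N(r)\to0$, the multiplier is unique and the
reduced cost is differentiable. If the dyadic sum $\sum rN(r)$ converges away
from finitely many nondegenerate grazing contacts, we compute the second
variation. This gives a second-order necessary condition and, for a positive
control weight, a characterization of quadratic growth. The second variation
contains a free boundary integral and a nonquadratic point term for each grazing
contact. The summability condition admits nondegenerate nucleation of pure
phases, and it holds if $\sqrt{1-\varphi^2}$ is the positive part of a
$W^{2,1}_4$ function with zero normal derivative. An example shows that the
point terms cannot be omitted and that the exponent $4$ cannot be lowered.

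\medskip\noindent
\textbf{Keywords:} phase field model, thermal memory, double obstacle potential,
optimal control, second-order conditions, singular free boundary, nucleation

\medskip\noindent
\textbf{AMS (MOS) Subject Classification:} 35K55, 35R35, 49J40, 49K20
\end{abstract}

\section{Introduction}

Fix a bounded domain $\Omega\subset\R^3$ with smooth boundary and a time $T>0$,
and put $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$ and
$\Sigma:=\partial\Omega\times(0,T)$. We study the following problem.

\medskip\noindent
\textbf{(CP)}\quad Minimize
\begin{align*}
\mathcal J:={}&\frac{k_1}2\|\vp-\vp_Q\|_{L^2(Q)}^2
+\frac{k_2}2\|\vp(T)-\vp_\Omega\|_{L^2(\Omega)}^2
+\frac{k_3}2\|w-w_Q\|_{L^2(Q)}^2\\
&+\frac{k_4}2\|w(T)-w_\Omega\|_{L^2(\Omega)}^2
+\frac{k_5}2\|\dt w-w_Q'\|_{L^2(Q)}^2
+\frac{k_6}2\|\dt w(T)-w_\Omega'\|_{L^2(\Omega)}^2+\ell\|u\|_{L^2(Q)}^2
\end{align*}
over $\Uad:=\{u\in L^\infty(Q):u_*\le u\le u^*\}$, subject to the state system
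\begin{alignat}{2}
&\dt\vp-\Delta\vp+\xi=G(\vp,\dt w),\quad \xi\in\partial F_1(\vp)
 &&\quad\text{in }Q,\label{s1}\\
&\partial_{tt}w-\Delta(\alpha\dt w+\beta w)+\dt F_2(\vp)=u
 &&\quad\text{in }Q,\label{s2}\\
&\dn\vp=\dn(\alpha\dt w+\beta w)=0&&\quad\text{on }\Sigma,\label{s3}\\
&\vp(0)=\vp_0,\quad w(0)=w_0,\quad\dt w(0)=\theta_0
 &&\quad\text{in }\Omega.\label{s4}
\end{alignat}
Here $\vp$ is an order parameter, $\theta:=\dt w$ is the temperature, $u$ is a
heat source, and the driving force is
\[
G(\vp,\theta):=\theta_c^{-2}(\theta-2\theta_c)F_2'(\vp).
\]
This variant of Caginalp's model \cite{Cag}, with a heat flux of Green--Naghdi
type, was derived in \cite{CSS}. We are concerned with the double obstacle case,
where $F_1=F_{1,0}$ is the indicator function of $[-1,1]$. Its deep quench
approximations are
\[
F_{1,\gamma}(r):=\gamma\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big),
\qquad 0<\gamma\le1 .
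\]
We write $j_\gamma(u)$ for the reduced cost associated with $F_{1,\gamma}$,
and $j:=j_0$.

Colli, Gilardi, Signori and Sprekels \cite[Thm.~5.1]{CGSS} obtained first-order
necessary conditions for (CP) by letting $\gamma\searrow0$, following
\cite{CFS}. Their adjoint system contains a multiplier $\Lambda$ which is only
known to lie in a dual space. In \cite[Rem.~5.2]{CGSS} they point out that the
adjoint variables are not unique and that their estimates do not carry the
slackness condition to the limit.

For scalar parabolic obstacle problems, measure-valued multipliers and
complementarity conditions go back to \cite{Barbu,Fri}. Christof \cite{Chr}
proved directional differentiability of the solution map and strong stationarity
conditions for one obstacle. Directional differentiability for two obstacles is
a recent result of Blomeyer and Christof \cite{BC}. These results are of first
order. Second-order sufficient conditions are available for logarithmic
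potentials \cite{CS,CST}, where the state is separated from the obstacles. They
are also available for the elliptic obstacle problem \cite{KW,CW}, under sign or
size conditions on the multipliers. The examples in \cite{CW} indicate the
difficulty of finding matching necessary conditions.

One might assume a smooth free boundary and differentiate it, as is done for
elliptic problems in \cite{Sch,SS}. For (CP) that assumption excludes every state
which touches an obstacle: the initial datum lies strictly between $-1$ and $1$,
so a point of first contact is always singular. A second-order theory must
therefore admit singular points. We prove the following.
\begin{enumerate}
\item Under the hypotheses of \cite{CGSS}, every local minimizer has a multiplier
which is a measure on $\{|\bp|=1\}$ and satisfies complementarity and slackness
conditions (Theorem~\ref{T:first}).
\item Assume in addition smoother data and $\bp\,G(\bp,\bar\theta)>0$ on
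$\{|\bp|=1\}$. Let $N(r)$ be the number of parabolic cubes of size $r$ in which
the state looks singular (Definition~\ref{D:bad}). If $r^3N(r)\to0$, then the
multiplier is unique and represents the derivative of $j$
(Theorem~\ref{T:unique}).
\item If moreover $\sum rN(r)<\infty$ away from finitely many nondegenerate
grazing contacts, then $j$ has an explicit second variation. Its nonnegativity on
the critical cone is necessary for optimality. For $\ell>0$, its positivity
characterizes quadratic growth at stationary points (Theorem~\ref{T:main}). No
condition is imposed on the sign or size of the multiplier.
\item The counting conditions follow from a Sobolev bound for
$\sqrt{1-\bp^2}$, with a sharp exponent in the second-order case. They also hold
if every singular point is a nondegenerate nucleation or grazing point
(Section~\ref{S:hyp}).
\end{enumerate}
The first item adapts classical arguments; the other three are the main
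contribution. They are conditional: we do not claim that every optimal state
satisfies their hypotheses. For instance, merging or vanishing pure phases are
covered only when the count is satisfied.

The proof starts from an exact expansion of the cost, like the elliptic one in
\cite[Lemma~3.1]{CW}. For a control perturbation of size $\eps$, a cube of size
$r\gtrsim\sqrt\eps$ with a regular free boundary contributes $O(\eps^2r)$ to the
remainder. At the scale $r\simeq\sqrt\eps$ this bound holds for every cube. We
then sum over the scales. Counting the cubes that are singular at a given scale
is an idea borrowed from quantitative stratification \cite{CN}.

Section~\ref{S:state} treats the state system and Section~\ref{S:first} the
first-order conditions. Section~\ref{S:local} contains the local free boundary
analysis. Sections~\ref{S:unique} and~\ref{S:second} prove the main results, and
Section~\ref{S:hyp} discusses their hypotheses.

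We set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$,
$W:=\{y\in H^2(\Omega):\dn y=0\}$ and
$\WW_s:=\{y\in W^{2,1}_s(Q):\dn y=0\}$. The norm of $L^s(Q)$ is $\|\cdot\|_s$,
and
\[
(1*y)(t):=\int_0^ty,\qquad(1\circledast y)(t):=\int_t^Ty .
\]
For $z=(x,t)$ let $|z|:=|x|+|t|^{1/2}$, $P_r(z):=B_r(x)\times(t-r^2,t]$ and
$P_r:=P_r(0)$. Lipschitz constants and the H\"older class $C^{3/2}$ refer to this
parabolic distance. Recall that $\WW_2\subset L^{10}(Q)$ and
$\WW_{10}\subset C^{3/2}(\oQ)$. Controls always range over a bounded subset of
$L^\infty(Q)$, on which the positive constants $c,C$ may depend. Local optimality
is meant in the sense of $L^2(Q)$.

\section{Properties of the state system}\label{S:state}

The hypotheses of \cite[Thm.~5.1]{CGSS} are in force throughout:
\begin{itemize}
\item[\bf(A1)] $\alpha,\beta,\theta_c>0$, $F_2\in C^3(\R)$, and $F_2'$ is
Lipschitz continuous.
\item[\bf(A2)] $\vp_0\in W$, $\|\vp_0\|_{L^\infty(\Omega)}<1$, and
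$w_0,\theta_0\in V\cap L^\infty(\Omega)$.
\item[\bf(A3)] $k_1,\dots,k_6,\ell\ge0$, the targets are square integrable,
$k_6w_\Omega'\in V$, and $u_*\le u^*$ belong to $L^\infty(Q)$.
\end{itemize}
We use the following results of \cite{CSS} and
\cite[Thms.~2.1, 2.4, 3.1, Cor.~4.2]{CGSS}.

\begin{theorem}\label{T:known}
For $\gamma\in[0,1]$ and $u\in L^\infty(Q)$, the system \eqref{s1}--\eqref{s4}
with $F_1=F_{1,\gamma}$ has a unique solution, and $|\vp|\le1$. Uniformly in
$\gamma$, and for bounded sets of controls, $\vp$ is bounded in
$W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)$, $\xi$ in
$L^\infty(0,T;H)$, and $\theta$ in
$H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^\infty(Q)$.
If $\gamma_n\searrow0$ and $u_n\to u$ weakly-star, then $\vp_n\to\vp$ in
$C(\oQ)$, $\theta_n\to\theta$ in $C([0,T];H)$, and $\xi_n\to\xi$ weakly in
$L^2(Q)$. Problem {\rm(CP)} has a global minimizer.
\end{theorem}

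By compactness and uniqueness, the same convergence holds for fixed $\gamma$.
To eliminate the temperature, let $\RR f$ denote the solution of
\begin{equation}\label{R}
\dt y-\Delta(\alpha y+\beta\,1*y)=f,\qquad\dn y=0,\qquad y(0)=0,
\end{equation}
and put $\TT f:=-\dt\RR f$.

\begin{lemma}\label{L:R}
For $2\le s<\infty$ and $t\le T$ we have
\[
\|\RR f\|_{W^{2,1}_s(Q_t)}\le C\|f\|_{L^s(Q_t)},\qquad
\|f+\TT f\|_{C([0,T];H)}\le C\|f\|_{L^2(0,T;V)} .
\]
\end{lemma}

\begin{proof}
Put $Y:=\alpha y+\beta\,1*y$, so that
$y=\alpha^{-1}Y-\beta\alpha^{-2}e^{-\beta t/\alpha}*Y$. Then \eqref{R} becomes
$\dt Y-\alpha\Delta Y=\alpha f+\beta y$. Maximal regularity for the heat equation
and Picard iteration give existence, uniqueness and the first bound.

For smooth $f$ with $f(0)=0$, the function $y:=f+\TT f$ vanishes initially and
satisfies
$\dt y-\Delta(\alpha y+\beta\,1*y)=-\Delta(\alpha f+\beta\,1*f)$ in $V^*$.
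Testing with $y$ gives the second bound, which extends by density.
\end{proof}

Initial values that are traces of functions in $\WW_s$ are handled by
subtraction. For two controls $u,\bu$ we write $\delta u:=u-\bu$,
$\delta\vp:=\vp-\bp$, $\delta F:=F_2(\vp)-F_2(\bp)$, and so on. A bar always
indicates evaluation at the state of $\bu$.

\begin{theorem}\label{T:lip}
Uniformly in $\gamma\in[0,1]$,
\begin{equation}\label{lip}
\|\delta\vp\|_{C(\oQ)\cap L^2(0,T;V)}
+\|\delta\theta\|_{L^{10}(Q)\cap C([0,T];H)}\le C\|\delta u\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Since $\delta F(0)=0$, equation \eqref{s2} gives
\begin{equation}\label{dtheta}
\delta\theta=\RR\,\delta u+\TT\delta F .
\end{equation}
Hence $\|\delta\theta\|_{L^{10}(Q_t)}\le
C(\|\delta u\|_2+\|\delta\vp\|_{L^{10}(Q_t)})$. Kato's inequality and the
monotonicity of $\partial F_1$ give $(\dt-\Delta)|\delta\vp|\le|\delta G|$.
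Therefore
\[
\|\delta\vp(t)\|_{L^\infty(\Omega)}\le C\|\delta G\|_{L^{10}(Q_t)}
\le C\big(\|\delta u\|_2+\|\delta\vp\|_{L^{10}(Q_t)}\big).
\]
Gronwall's lemma for the tenth power yields the bounds in $C(\oQ)$ and
$L^{10}(Q)$. Testing the difference of \eqref{s1} with $\delta\vp$ bounds
$\delta\vp$, and then $\delta F$, in $L^2(0,T;V)$. The remaining bound follows
from \eqref{dtheta} and Lemma~\ref{L:R}.
\end{proof}

\section{Deep quench approximation and first-order conditions}\label{S:first}

Fix $\gamma\in[0,1]$ and $\bu\in\Uad$. The unknowns of the adjoint system are
$p\in L^\infty(0,T;H)\cap L^2(0,T;V)$, $q\in\WW_2$, and a finite signed measure
$\Lambda$ on $\oQ$. Put
\begin{align*}
f_p&:=\bar G_\vp\,p+F_2'(\bp)\dt q+k_1(\bp-\vp_Q),\qquad
p_T:=k_2(\bp(T)-\vp_\Omega)-F_2'(\bp(T))q(T),\\
f_q&:=k_3\,1\circledast(\bar w-w_Q)+k_4(\bar w(T)-w_\Omega)
+k_5(\bar\theta-w_Q'),
\end{align*}
and $\mathcal Z:=\{\zeta\in H^1(Q)\cap C(\oQ):\zeta(0)=0\}$. The system reads
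\begin{gather}
\int_Q(p\,\dt\zeta+\nabla p\cdot\nabla\zeta)+\int_{\oQ}\zeta\,d\Lambda
=\int_Qf_p\zeta+\int_\Omega p_T\zeta(T)\qquad\forall\zeta\in\mathcal Z,
\label{a1}\\
-\dt q-\Delta(\alpha q+\beta\,1\circledast q)=\bar G_\theta\,p+f_q,\qquad
q(T)=k_6(\bar\theta(T)-w_\Omega').\label{a2}
\end{gather}
The sign of the memory term, and the factor $2\ell$ below, differ from those
printed in \cite{CGSS}. Both come from the next lemma. Let
\[
\mathcal N(\psi,\eta):=k_1\|\psi\|_2^2+k_2\|\psi(T)\|_H^2+k_3\|1*\eta\|_2^2
+k_4\|(1*\eta)(T)\|_H^2+k_5\|\eta\|_2^2+k_6\|\eta(T)\|_H^2 .
\]

\begin{lemma}\label{L:id}
If \eqref{a1}--\eqref{a2} hold, then for every $u\in L^\infty(Q)$
\begin{equation}\label{id}
j_\gamma(u)-j_\gamma(\bu)=\int_Q(q+2\ell\bu)\,\delta u+\ell\|\delta u\|_2^2
+\mathcal B_u+\mu_u(\oQ),
\end{equation}
where $\mu_u:=\delta\vp\,\Lambda-p\,\delta\xi\,dx\,dt$ and
\[
\mathcal B_u:=\tfrac12\mathcal N(\delta\vp,\delta\theta)
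+\int_Q(p\,r_G+\dt q\,r_F)-\int_\Omega q(T)\,r_F(T),
\]
with $r_F:=\delta F-F_2'(\bp)\delta\vp$ and
$r_G:=\delta G-\bar G_\vp\delta\vp-\bar G_\theta\delta\theta$.
Moreover, $|\mathcal B_u|\le C\|\delta u\|_2^2$.
\end{lemma}

\begin{proof}
Test \eqref{a1} with $\delta\vp$ and \eqref{a2} with $\delta\theta$. By the state
equations,
\begin{align*}
\int_Qf_p\,\delta\vp+\int_\Omega p_T\,\delta\vp(T)
&=\int_Qp\,\delta G+\mu_u(\oQ),\\
\int_Q(\bar G_\theta p+f_q)\delta\theta+\int_\Omega q(T)\delta\theta(T)
&=\int_Q(q\,\delta u+\dt q\,\delta F)-\int_\Omega q(T)\delta F(T).
\end{align*}
Add these identities and expand the squares in $\mathcal J$, using
$\delta w=1*\delta\theta$. This gives \eqref{id}. The bound follows from
\eqref{lip}, because $|r_F|+|r_G|\le C|\delta\vp|(|\delta\vp|+|\delta\theta|)$.
\end{proof}

For $\gamma=0$ let $\CC:=\{z\in\oQ:|\bp(z)|=1\}$ and $\DD:=\oQ\setminus\CC$.
The contact set $\CC$ is compact and does not meet $\{t=0\}$.

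\begin{definition}\label{D:mult}
A \emph{multiplier} at $\bu$ is a solution $(p,q,\Lambda)$ of
\eqref{a1}--\eqref{a2}, with $\gamma=0$, such that
\begin{gather}
\operatorname{supp}\Lambda\subset\CC,\qquad p\,\bar\xi=0\ \text{ a.e. in }Q,
\label{comp}\\
\int_Q(|p|\dt\zeta+\nabla|p|\cdot\nabla\zeta)+\int_{\oQ}\zeta\,d|\Lambda|
\le\int_Q|f_p|\zeta+\int_\Omega|p_T|\zeta(T),\label{kato}\\
\int_Q\big(\tfrac12p^2\dt\zeta+\nabla p\cdot\nabla(p\zeta)\big)
\le\int_Qf_p\,p\,\zeta+\tfrac12\int_\Omega p_T^2\,\zeta(T)\label{slack}
\end{gather}
for all nonnegative $\zeta\in\mathcal Z\cap C^1(\oQ)$.
\end{definition}

In view of \eqref{a1}, inequality \eqref{slack} is a weak form of the slackness
condition $\langle\Lambda,p\zeta\rangle\ge0$.

\begin{theorem}\label{T:first}
Assume {\bf(A1)}--{\bf(A3)}. Every $\bu\in\Uad$ has a multiplier. If $\bu$ is a
local minimizer of {\rm(CP)}, it has a multiplier such that
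\begin{equation}\label{vi}
\int_Q(q+2\ell\bu)(u-\bu)\ge0\qquad\forall u\in\Uad .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\bu$ is optimal in the intersection of $\Uad$ with a closed $L^2$
ball about $\bu$. As in \cite{Barbu,CGSS}, let $u_\gamma$ minimize
$j_\gamma(u)+\frac12\|u-\bu\|_2^2$ on this set. If $u_\gamma\to u$ weakly-star
along a sequence $\gamma\searrow0$, then Theorem~\ref{T:known} gives
\[
j(u)+\tfrac12\limsup\|u_\gamma-\bu\|_2^2\le\lim j_\gamma(\bu)=j(\bu)\le j(u).
\]
Thus $u_\gamma\to\bu$ in $L^2(Q)$. For an arbitrary $\bu$, take $u_\gamma:=\bu$.

For fixed $\gamma>0$, comparison with constants in \eqref{s1} separates the
states of all admissible controls uniformly from $\pm1$. Consider
\eqref{a1}--\eqref{a2} at $u_\gamma$ with
$\Lambda_\gamma:=F_{1,\gamma}''(\vp_\gamma)p_\gamma$. By Lemma~\ref{L:R} with
time reversed, $q_\gamma$ is a causal affine function of $p_\gamma$, and
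\begin{equation}\label{qp}
\|q_\gamma\|_{W^{2,1}_2(\Omega\times(t,T))}
\le C\big(1+\|p_\gamma\|_{L^2(t,T;H)}\big).
\end{equation}
Picard iteration therefore solves this linear system. The corresponding term
$\mu_u(\oQ)$ in \eqref{id} is $O(\|u-u_\gamma\|_2^2)$, by Taylor's formula and
\eqref{lip}. For a local minimizer and small $\gamma$ we obtain
\begin{equation}\label{vig}
\int_Q(q_\gamma+2\ell u_\gamma+u_\gamma-\bu)(u-u_\gamma)\ge0
\qquad\forall u\in\Uad .
\end{equation}

\step{First estimate.}
Testing with $p_\gamma$ and using \eqref{qp} and Gronwall's lemma gives
\begin{equation}\label{est1}
\|p_\gamma\|_{L^\infty(0,T;H)\cap L^2(0,T;V)}+\|q_\gamma\|_{\WW_2}
+\int_QF_{1,\gamma}''(\vp_\gamma)p_\gamma^2\le C .
\end{equation}
Since $(F_{1,\gamma}')^2\le C\gamma F_{1,\gamma}''$ on $(-1,1)$, it follows that
$\|\xi_\gamma p_\gamma\|_2\le C\gamma^{1/2}$.

\step{Second estimate.}
Test with $\zeta$ times a monotone approximation of
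$\operatorname{sign}p_\gamma$. Because
$\Lambda_\gamma\operatorname{sign}p_\gamma=|\Lambda_\gamma|$, this gives
\eqref{kato} at level $\gamma$, even without the restriction $\zeta(0)=0$.
The choice $\zeta=1$ bounds $\Lambda_\gamma$ in $L^1(Q)$, and hence
$\dt p_\gamma$ in $L^1(0,T;W^*)$. Testing with $p_\gamma\zeta$ gives
\eqref{slack} at level $\gamma$.

\step{Passage to the limit.}
Along a subsequence, $(p_\gamma,q_\gamma,\Lambda_\gamma)$ converges weakly-star
to some $(p,q,\Lambda)$. By \cite[Sect.~8, Cor.~4]{Simon}, $p_\gamma$ and
$q_\gamma$ converge strongly in $L^2(Q)$. The final data converge in $H$. The
function $(T-t)(\alpha q_\gamma+\beta\,1\circledast q_\gamma)$ solves a backward
heat equation with zero final value and a source that converges in $L^2(Q)$.
So $(T-t)\dt q_\gamma$ converges in $L^2(Q)$, and $f_{p_\gamma}\to f_p$ weakly in
$L^2(Q)$ and strongly in $L^1(Q)$.

We can now pass to the limit in \eqref{a1}, \eqref{a2} and \eqref{vig}, and by
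lower semicontinuity in \eqref{kato} and \eqref{slack}. The bound on
$\xi_\gamma p_\gamma$ gives $p\bar\xi=0$. Finally,
$F_{1,\gamma}''(\vp_\gamma)=O(\gamma)$ on compact subsets of $\DD$, so $\Lambda$
vanishes on $\DD$.
\end{proof}

\begin{remark}\label{R:bound}
Taking $\zeta=\zeta(t)$ in \eqref{slack} and using \eqref{qp} shows that every
multiplier obeys the bounds on $p$ and $q$ in \eqref{est1}. The constant is
independent of $\bu\in\Uad$ and of $\ell$.
\end{remark}

\section{Regular points of the free boundary}\label{S:local}

To include points of $\partial\Omega$ later, we work with the heat operator of a
Lipschitz metric,
\[
L:=\dt-m^{-1}\operatorname{div}(m\,a\nabla\,\cdot\,),\qquad m:=(\det a)^{-1/2}.
\]
Here $a=a(x)$ is symmetric, $\lambda\le a\le\lambda^{-1}$ and
$\Lip a\le\lambda^{-1}$. A \emph{solution with load} $g$ is a function
$v\in W^{2,1}_{10,\rm loc}$ such that
\[
v\ge0,\qquad Lv=-g\one_{\{v>0\}},\qquad\lambda\le g\le\lambda^{-1}.
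\]
This class is preserved by the rescalings $r^{-2}v(x_0+rx,t_0+r^2t)$ with
$r\le1$. Locally bounded sequences of solutions are compact by interior
estimates. If their coefficients and loads converge locally uniformly, the limits
are solutions. We also use the standard inequalities
\begin{gather}
L|v-\bv|\le|g-\bar g|,\label{K}\\
\sup_{P_r(z_0)}v\ge cr^2\qquad\text{if }z_0\in\overline{\{v>0\}},\ r\le1 .
\label{ND}
\end{gather}
The first is Kato's inequality. The second follows from the maximum principle for
$v-c(|x-x_0|^2+t_0-t)$ in $\{v>0\}$. By \eqref{ND}, if solutions $v_k$ converge
locally uniformly to $v$, then $\one_{\{v_k=0\}}\to\one_{\{v=0\}}$ pointwise off
the free boundary of $v$.

Let $\Pi_e(x):=\frac12(e\cdot x)_+^2$. We call $e$ \emph{normalized} at $z_0$ if
$a(x_0)e\cdot e=g(z_0)$.

\begin{definition}\label{D:reg}
A solution $\bv$ is \emph{regular} in $P_1$, with constant $M$, if the following
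holds after a rotation. There is a function $d$ with $\partial_3d=1$,
$|\nabla d|\le M$ and
\[
|d(z)-d(z_0)-\nabla d(z_0)\cdot(x-x_0)|\le M|z-z_0|^{3/2},
\]
such that $\{\bv>0\}=\{d>0\}$ and $\bv\ge M^{-1}d_+^2$. Moreover, for each
$z_0\in\{d=0\}$ there is a normalized $e=e(z_0)$ with
$\bv(z)=\Pi_e(x-x_0)+o(|z-z_0|^2)$ for $t\le t_0$.
\end{definition}

Regularity in $P_r(z)$ is defined by rescaling. It passes to subcylinders with
the same $M$.

We need two linear estimates, valid for such a function $d$,
$P_\rho(z)\subset P_1$ and $f\in L^{10}$; see \cite[Chaps.~IV and~VI]{Lie}.
\begin{itemize}
\item[(L1)] Let $LZ=f$ in $P_\rho(z)\cap\{d>0\}$, and let $Z$ vanish continuously
on $\{d=0\}$. Then the $C^{3/2}$ norm of $Z$ on $P_{\rho/2}(z)\cap\{d\ge0\}$ is
at most $C_\rho(\sup|Z|+\|f\|_{L^{10}})$.
\item[(L2)] Let $Z\ge0$ be a bounded weak subsolution, $LZ\le f$ in $P_\rho(z)$,
that vanishes a.e.\ on $\{d<0\}$. Then
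$Z\le C(\rho^{-1}\sup Z+\|f\|_{L^{10}})\,d_+$ in $P_{\rho/2}(z)$.
\end{itemize}
The first is the boundary Schauder estimate. In the second, $Z$ tends to zero at
$\{d=0\}$ by the De Giorgi estimate, and the bound follows from (L1) by
comparison and scaling.

\begin{lemma}\label{L:stab}
Let $\bv$ be regular in $P_1$, with load $\bar g$.

{\rm(a)} There are $\eps_0,C>0$, depending only on $\lambda$ and $M$, with the
following property. If $v$ is a solution with
$\|v-\bv\|_{L^\infty(P_1)}+\|g-\bar g\|_{L^{10}(P_1)}\le\eps\le\eps_0$, then in
$P_{1/2}$
\begin{equation}\label{stab}
|v-\bv|\le C\eps\,(d+C\eps)_+,\qquad v>0\ \text{ where }d\ge C\eps .
\end{equation}

{\rm(b)} Let $v_k$ satisfy the hypothesis of {\rm(a)} with $\eps=O(\eps_k)$,
where $\eps_k\searrow0$. Let $\bar g$ be continuous and $g_k\to\bar g$ uniformly.
Along a subsequence, $(v_k-\bv)/\eps_k$ converges uniformly in $P_{1/4}$ to a
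function $Y$ that vanishes on $\{d\le0\}$ and is $C^{3/2}$ on $\{d\ge0\}$. For
$z_0\in P_{1/4}\cap\{d=0\}$ write $\nabla Y(z_0)=\sigma e$, where $e=e(z_0)$.
Then, locally uniformly for $t\le0$,
\begin{equation}\label{blow}
\eps_k^{-2}v_k(x_0+\eps_kx,t_0+\eps_k^2t)\to\tfrac12(e\cdot x+\sigma)_+^2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $s(\rho)$ be the least $s\ge0$ such that $v=0$ on $P_\rho\cap\{d<-s\}$.
Since $v\le\eps$ on $\{d\le0\}$ and $d$ is Lipschitz, \eqref{ND} gives
$s(7/8)\le1$ if $\eps_0$ is small. Let $\frac12\le\rho'<\rho\le\frac78$ and
$\delta:=\rho-\rho'$. By \eqref{K} and (L2), applied with $d+s(\rho)$,
\begin{equation}\label{it}
|v-\bv|\le C\eps\delta^{-1}(d+s(\rho))_+\qquad\text{in }P_{\rho'+\delta/2}.
\end{equation}
Suppose that $z\in P_{\rho'}$, $v(z)>0$ and $\tau:=-d(z)>0$. Then
$P_{c\tau\delta}(z)\subset P_{\rho'+\delta/2}\cap\{d\le0\}$. Hence \eqref{ND} and
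\eqref{it} give $\tau^2\delta^2\le C\eps\delta^{-1}s(\rho)$, and so
\[
s(\rho')\le\tfrac12s(\rho)+C\eps(\rho-\rho')^{-3}.
\]
Iterate along radii that increase from $3/4$ to $7/8$ with gaps proportional to
$(9/10)^i$. This gives $s(3/4)\le C\eps$, and \eqref{it} yields the first
inequality in \eqref{stab}. The second follows from it and from
$\bv\ge M^{-1}d_+^2$, after enlarging $C$.

(b) Put $Y_k:=(v_k-\bv)/\eps_k$ and $O_k:=P_{1/2}\cap\{d>C_1\eps_k\}$, with $C_1$
large. By (a), $LY_k=(\bar g-g_k)/\eps_k$ in $O_k$, and $|Y_k|\le C\eps_k$ in the
rest of $P_{1/2}$. Solve $LR_k=0$ in $O_k$, taking as boundary values the
truncation of $Y_k$ at $\pm C\eps_k$. Then $|R_k|\le C\eps_k$, and $Y_k-R_k$
vanishes on $\{d=C_1\eps_k\}$. By (L1), $Y_k-R_k$ is bounded in
$C^{3/2}(P_{1/4}\cap\overline{O_k})$. This gives the convergence to $Y$, together
with
\[
\nabla(Y_k-R_k)(x_0+C_1\eps_k\mathbf e_3,t_0)\to\sigma e .
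\]

By \eqref{stab}, the left side of \eqref{blow} is locally bounded. Let $U$ be a
limit. It is a solution with constant coefficients and load $\bar g(z_0)$, and it
vanishes for $e\cdot x\le-C$. The decomposition
$v_k=\bv+\eps_k(Y_k-R_k)+O(\eps_k^2)$ in $O_k$ shows that
$U-\Pi_e-\sigma(e\cdot x)_+$ is bounded. Thus, by \eqref{K},
$Z:=|U-\frac12(e\cdot x+\sigma)_+^2|$ is a bounded subsolution on
$\R^3\times(-\infty,0]$ that vanishes on a fixed half-space. Compare $Z$ with the
caloric function starting from $Z(\cdot,-\tau)$ and let $\tau\to\infty$. We get
$\sup Z\le\frac12\sup Z$, so $Z=0$.
\end{proof}

That flatness implies regularity is classical \cite{Caf,CPS,LM}. We need a uniform
version for the operator $L$ and derive it from Lemma~\ref{L:stab} by the
compactness scheme of \cite{DS}.

\begin{lemma}\label{L:flat}
There are $\eps_1,M>0$, depending only on $\lambda$, with the following property.
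If $v$ is a solution in $P_1$ with $\Lip a+\Lip g\le\eps_1$ and
$|v-\Pi_e|\le\eps_1$ for some $e$ normalized at $0$, then $v$ is regular in
$P_{1/8}$ with constant $M$.
\end{lemma}

\begin{proof}
Every translate of $\Pi_e$ is a regular solution whose load differs from $g(0)$
by $O(\Lip a)$. So Lemma~\ref{L:stab}(a) applies to it.

We claim that there are $\tau,\kappa\in(0,1)$ such that the following holds.
Suppose that $0$ is a free boundary point, $|v-\Pi_e|\le\eps\le\kappa$ in $P_1$,
and $\Lip a+\Lip g\le\kappa\eps$. Then $|v-\Pi_{\tilde e}|\le\tau^{5/2}\eps$ in
$P_\tau$ for some normalized $\tilde e$.

Consider a sequence of such data with $\kappa_k\to0$, $a_k(0)\to a_0$ and
$e_k\to e$. By \eqref{stab} and interior estimates, a subsequence of
$(v_k-\Pi_{e_k})/\eps_k$ converges uniformly in $P_{1/4}$. The limit $Y$
satisfies $|Y|\le1$, vanishes for $e\cdot x\le0$, and solves
$\dt Y=\operatorname{div}(a_0\nabla Y)$ for $e\cdot x>0$. Hence
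\[
Y=(e\cdot x)_+(\sigma+e'\cdot x)+O(|z|^3),\qquad a_0e\cdot e'=0,
\]
with a universal constant; the last relation is the equation at the origin.
It allows us to choose normalized vectors $\tilde e_k=e_k+\eps_ke'+o(\eps_k)$.
For each small $\tau$ and all large $k$,
\[
|v_k-\tfrac12(\tilde e_k\cdot x+\eps_k\sigma)_+^2|\le C\tau^3\eps_k
\qquad\text{in }P_\tau .
\]
Since $0$ is a free boundary point, Lemma~\ref{L:stab}(a) in $P_\tau$ gives
$|\sigma|\le C\tau^2$. Thus $\sigma=0$. Fixing $\tau$ with $C\tau^{1/2}\le1$
proves the claim by contradiction.

Under the hypotheses of the lemma, \eqref{stab} shows that in $P_{1/2}$ the
solution vanishes below the strip $|e\cdot x|\le C\eps_1$ and is positive above
it. Iterate the claim at a free boundary point $z_0\in P_{1/2}$, starting from
$\eps=C\eps_1/\kappa$. We find a normalized $e(z_0)$ with
$|e(z_0)-e|\le C\eps_1$ and
\begin{equation}\label{exp}
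|v-\Pi_{e(z_0)}(\cdot-x_0)|\le C\eps_1r^{5/2}
\qquad\text{in }P_r(z_0),\quad r\le\tfrac12 .
\end{equation}
By Lemma~\ref{L:stab}(a), the free boundary in $P_{r/2}(z_0)$ lies in the strip
$|e(z_0)\cdot(x-x_0)|\le C\eps_1r^{3/2}$. Comparing \eqref{exp} for two points on
a common backward cylinder gives $|e(z_0)-e(z_1)|\le C\eps_1|z_0-z_1|^{1/2}$. For
small $\eps_1$, the free boundary is therefore a $C^{3/2}$ graph in the direction
$e$. Finally, \eqref{exp} along this direction gives $v\ge cd_+^2$.
\end{proof}

\section{Uniqueness of the multiplier}\label{S:unique}

From now on $\gamma=0$, and we also assume:
\begin{itemize}
\item[\bf(A4)] $\vp_0,w_0,\theta_0,k_6w_\Omega'\in W\cap W^{2,10}(\Omega)$, and
the other targets are bounded.
\end{itemize}
Since $\xi=G\one_{\{|\vp|=1\}}$ is bounded, $\vp$ is bounded in $\WW_{10}$. By
Lemma~\ref{L:R}, so is $\theta$. Thus $G(\vp,\theta)$ is uniformly Lipschitz, and
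it converges uniformly when $u\to\bu$ in $L^2(Q)$. At the reference control we
assume the nondegeneracy condition
\begin{itemize}
\item[\bf(N)] $\bp\,\bar G>0$ on $\CC$.
\end{itemize}
For $F_2(r)=k(1-r^2)$ with $k>0$, this says that $\bar\theta<2\theta_c$ on the
pure phases.

Near $\partial\Omega$ we use boundary normal coordinates and reflect all
functions and measures evenly. The heat operator with Neumann condition then
becomes an operator $L$ as in Section~\ref{S:local}, and functions in $\WW_s$
remain in $W^{2,1}_s$. Local statements below refer to such a chart, or to
Cartesian coordinates in the interior. Near a point of $\CC$, the function $\bp$
has a constant sign $\iota$. For $u$ close to $\bu$,
\begin{equation}\label{vg}
v:=1-\iota\vp\ \text{ is a solution with load }g:=\iota G(\vp,\theta),
\quad\text{and}\quad\xi=\iota g\one_{\{v=0\}} .
\end{equation}
Finitely many such charts cover $\CC$, with a common $\lambda$. We fix $M$ as in
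Lemma~\ref{L:flat}.

The free boundary is $\Gamma:=\CC\cap\overline\DD$. Let $\Greg$ consist of the
points of $\Gamma$ at which some sequence of rescalings of $\bv$, with
$r\to0$, converges in $L^\infty(P_1)$ to a normalized $\Pi_e$. Apply
Lemma~\ref{L:flat}, moving the top of the cylinder up slightly if $t<T$. It shows
that these are exactly the points of $\Gamma$ having a neighborhood
$P_{\rho/4}(z)$, relative to $\{t\le T\}$, with $\bv$ regular in $P_\rho(z)$. So
the singular set $S:=\Gamma\setminus\Greg$ is compact. On $\Greg$, let $\nu$ be
the spatial unit normal pointing into $\DD$, and let $dA$ be the area measure of
the time slices. Normal derivatives are taken from within $\DD$.

For dyadic $r$, a \emph{cube of size $r$} is a closed set
$K=K'\times[T-(l+1)r^2,T-lr^2]$, where $K'$ is a dyadic spatial cube of side $r$
and $l\ge0$ is an integer. Let $z_K=(x_K,t_K)$, where $x_K$ is the center of $K'$
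and $t_K:=\min\{T,T-(l-1)r^2\}$. Then $P_{2r}(z_K)$ is a relative neighborhood of
$K$. Cover a neighborhood of $\CC$ by finitely many cubes of a small size $r_0$,
each with $P_{8r_0}(z_K)$ compactly inside its chart. We consider only these
cubes and their dyadic subcubes.

\begin{definition}\label{D:bad}
A cube $K$ of size $r$ is \emph{active} if $\min_K\bv\le r^2$ and
$\bv\not\equiv0$ in $P_{3r}(z_K)$. It is \emph{bad} if it is active and $\bv$ is
not regular in $P_{8r}(z_K)$. The number of bad cubes of size $r$ is $N(r)$.
\end{definition}

Every cube that meets $S$ is bad. For comparison, a piece of $\Greg$ meets about
$r^{-4}$ cubes. Conditions on $N$ are required for one choice of charts and
initial cubes, and sums over $r$ are dyadic.

\begin{lemma}\label{L:mult}
Assume {\bf(A1)}--{\bf(A4)} and {\bf(N)}. Every multiplier satisfies
$p\in L^\infty(Q)$, $q\in\WW_{10}$, $p=0$ a.e.\ on $\CC$, and
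$|\Lambda|(K)\le Cr^3$ for all cubes of size $r$. If $\bv$ is regular in
$P_\rho(z_1)$ and $d$ is the unscaled height above the free boundary, then
\begin{equation}\label{pd}
|p|\le C(t_1-t)^{-1/2}d_+\qquad\text{in }P_{\rho/4}(z_1).
\end{equation}
Moreover, $p$ is $C^{3/2}$ up to $\Greg\cap\{t<T\}$, and
$\Lambda=\partial_\nu p\,dA\,dt$ on $\Greg$.
\end{lemma}

\begin{proof}
We have $p\in L^{10/3}(Q)$, so $q\in\WW_{10/3}$ and $f_p\in L^{10/3}(Q)$. By
\eqref{kato}, $|p|$ lies below the solution of the backward heat equation with
data $|f_p|$ and $|p_T|$. That solution is bounded because $10/3>5/2$. Hence
$q\in\WW_{10}$ and $f_p\in L^{10}(Q)$. A cutoff function at scale $r$ in
\eqref{kato}, with both spatial derivatives moved onto it, gives
$|\Lambda|(K)\le Cr^3$.

Since $\bar\xi=\bar G\ne0$ a.e.\ on $\CC$, \eqref{comp} gives $p=0$ there. Apply
(L2), with time reversed, to $|p|$ in forward cylinders of radius
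$(t_1-t)^{1/2}$. This proves \eqref{pd}, and (L1) then gives the $C^{3/2}$
regularity.

To identify $\Lambda$, let $d_\delta$ be a mollification of $d$ at parabolic
scale $\delta$. Then
\[
|d_\delta-d|\le C\delta^{3/2},\qquad|\nabla d_\delta-\nabla d|\le C\delta^{1/2},
\qquad|\dt d_\delta|\le C\delta^{-1/2}.
\]
Insert $\zeta=\chi\,(1-|d_\delta|/\delta)_+$ in \eqref{a1}, where $\chi$ is smooth
and supported near a point of $\Greg\cap\{t<T\}$. As $\delta\to0$, we have
$\zeta\to\chi\one_\Gamma$ pointwise, $\int p\,\dt\zeta=O(\delta^{1/2})$ by
\eqref{pd}, and
$\int\nabla p\cdot\nabla\zeta\to-\int_\Gamma\chi\,\partial_\nu p\,dA\,dt$. This
proves the formula for $t<T$. Compact subsets of $\Greg\cap\{t=T\}$ are covered
by $O(r^{-2})$ cubes, so they are $|\Lambda|$-null.
\end{proof}

We use the representative of $p$ that is continuous in $\DD\cap\{t<T\}$ and zero
on $\CC$. The next estimate is the core of the paper. It requires no assumption
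on $N$.

\begin{proposition}\label{P:sum}
Assume {\bf(A1)}--{\bf(A4)} and {\bf(N)}, and fix a multiplier. For small $\eps$
there is a dyadic $r_\eps\simeq\sqrt\eps$ such that $\|\delta u\|_2\le\eps$
implies
\begin{equation}\label{sum}
|\mu_u|(\oQ)\le C\eps^2\Big(1+\sum_{r\ge r_\eps}rN(r)\Big).
\end{equation}
If $K$ is a bad cube of size $\rho\ge r_\eps$ with $N_K(r)$ bad subcubes of size
$r$, then
\begin{equation}\label{tail}
|\mu_u|(K)\le C\eps^2\sum_{r_\eps\le r\le\rho}rN_K(r).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{comp} and \eqref{vg}, $\mu_u$ vanishes outside the initial cubes, and
inside them
\begin{equation}\label{mu}
\mu_u=-\iota\big(v\,\Lambda+p\,g\one_{\{v=0\}}\,m\,dx\,dt\big).
\end{equation}
For any cube $K$ of size $r$, Lemma~\ref{L:mult} and \eqref{lip} give
\begin{equation}\label{crude}
|\mu_u|(K)\le C(\eps r^3+r^5).
\end{equation}
Choose $r_\eps$ with $C_2\eps\le r_\eps^2<4C_2\eps$, where $C_2$ is large. Let $K$
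have size $r\ge r_\eps$ and not be bad.

If $\min_K\bv>r^2$, then $v>0$ and $\Lambda=0$ on $K$. If $\bv\equiv0$ in
$P_{3r}(z_K)$, then $p=0$ on $K$, and $v=0$ on $K$ by \eqref{ND}. In both cases
$\mu_u$ vanishes on $K$.

Otherwise $\bv$ is regular in $P_{8r}(z_K)$. After rescaling,
Lemma~\ref{L:stab}(a) applies with $C\eps/r^2$ in place of $\eps$. It gives
$v\le C\eps^2/r^2$ on $K\cap\CC$, and $d\le C\eps/r$ on $K\cap\{v=0\}$. By
Lemma~\ref{L:mult},
\[
|\mu_u|(K)\le C\frac{\eps^2}{r^2}\,r^3
+C\frac{\eps^2}{r^2}\,r^2\int_{t_K-4r^2}^{t_K}\frac{dt}{\sqrt{t_K-t}}
\le C\eps^2r .
\]
For $r=r_\eps$, the same bound holds for bad cubes by \eqref{crude}. Now split
each bad cube into its $32$ children, repeatedly, and stop at size $r_\eps$.
Summation gives \eqref{tail} and \eqref{sum}.
\end{proof}

Our first counting condition is
\begin{itemize}
\item[\bf(H1)] {\bf(N)} holds, and $r^3N(r)\to0$ as $r\to0$.
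\end{itemize}
It implies that every time slice of $S$, and hence of $\Gamma$, is a null set.

\begin{lemma}\label{L:energy}
Assume {\bf(H1)}. Let $y$ be bounded on $\overline\Omega\times[t_1,t_2]$,
continuous off $S$, and zero on $\CC\setminus S$, with $\nabla y\in L^2$. Suppose
that $y$ is locally $W^{2,1}_2$ in $\DD$ and satisfies there
$\pm\dt y-\Delta y=f\in L^2$ and the Neumann condition. Then
\[
\pm\tfrac12\big(\|y(t_2)\|_H^2-\|y(t_1)\|_H^2\big)
+\int_{t_1}^{t_2}\!\!\int_\Omega|\nabla y|^2=\int_{t_1}^{t_2}\!\!\int_\Omega fy .
\]
\end{lemma}

\begin{proof}
For each bad cube of size $r$, take a cutoff at scale $r$ that vanishes near the
cube and equals one away from it. Let $\chi_r$ be the minimum of these functions.
Then
\[
\|\dt\chi_r\|_1+\|\nabla\chi_r\|_2^2+\sup_t|\{\chi_r(t)\ne1\}|\le Cr^3N(r)\to0 .
\]
The function $\chi_r\operatorname{sign}(y)(|y|-\delta)_+$ has compact support in
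$\DD$. Test with it, and let first $\delta\to0$ and then $r\to0$.
\end{proof}

\begin{theorem}\label{T:unique}
Assume {\bf(A1)}--{\bf(A4)}, and let $\bu\in\Uad$ satisfy {\bf(H1)}. Then $\bu$
has exactly one multiplier. For $u$ in a bounded subset of $L^\infty(Q)$,
\[
j(u)=j(\bu)+\int_Q(q+2\ell\bu)(u-\bu)+o(\|u-\bu\|_2).
\]
\end{theorem}

\begin{proof}
By {\bf(H1)},
\[
\eps\sum_{r\ge r_\eps}rN(r)\le C\sum_{r\ge r_\eps}(r_\eps/r)^2\,r^3N(r)\to0 .
\]
So \eqref{id} and \eqref{sum} give the expansion for every multiplier. In
particular, $q$ is unique.

The difference $y$ of two possible functions $p$ then solves
$-\dt y-\Delta y=\bar G_\vp y$ in $\DD$, with zero final value there. It is
bounded, and $y(x,t)\to0$ as $t\nearrow T$ whenever $(x,T)\notin\Gamma$. Hence
$\|y(t)\|_H\to0$. Lemma~\ref{L:energy} with $t_2\nearrow T$ and Gronwall's lemma
give $y=0$. Finally, \eqref{a1} determines $\Lambda$.
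\end{proof}

\section{Second-order optimality conditions}\label{S:second}

For $h\in L^2(Q)$, the linearized system is
\begin{equation}\label{lin}
\begin{gathered}
\dt\psi-\Delta\psi=\bar G_\vp\psi+\bar G_\theta\eta\ \text{ in }\DD,\qquad
\psi=0\ \text{ on }\CC\setminus S,\qquad\psi(0)=0,\\
\eta=\RR h+\TT(F_2'(\bp)\psi).
\end{gathered}
\end{equation}
We seek $\psi$ in the class of Lemma~\ref{L:energy} on $[0,T]$. The value
$\eta(T)$ is defined through $\eta+F_2'(\bp)\psi\in C([0,T];H)$. We consider
sequences
\begin{equation}\label{seq}
u_k=\bu+\eps_kh_k\ \text{ bounded in }L^\infty(Q),\qquad\eps_k\searrow0,\qquad
h_k\to h\ \text{ weakly in }L^2(Q).
\end{equation}

\begin{lemma}\label{L:lin}
Assume {\bf(A1)}--{\bf(A4)} and {\bf(H1)}. System \eqref{lin} has a unique
solution, which is linear in $h$ and satisfies
$\|\psi\|_\infty+\|\eta\|_2+\|\eta(T)\|_H\le C\|h\|_2$. Under \eqref{seq}, the
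quotients $\psi_k:=(\vp_k-\bp)/\eps_k$ and $\eta_k:=(\theta_k-\bar\theta)/\eps_k$
converge to $\psi$ and $\eta$ in $L^2(Q)$, and their final values converge in $H$.
Moreover, $\psi_k\to\psi$ boundedly and locally uniformly off $S$.
\end{lemma}

\begin{proof}
If $h=0$, then $\|\eta\|_{L^2(Q_t)}\le C\|\psi\|_{L^2(Q_t)}$. So
Lemma~\ref{L:energy} and Gronwall's lemma give uniqueness.

Assume \eqref{seq}. By \eqref{lip}, $\psi_k$ is bounded in
$L^\infty(Q)\cap L^2(0,T;V)$. On compact subsets of $\DD$ we eventually have
$\xi_k=0$, so $\psi_k$ is locally bounded in $W^{2,1}_{10}$ there. On compact
subsets of $\CC\setminus\Gamma$ we eventually have $\psi_k=0$, by \eqref{ND}. Near
$\Greg$, Lemma~\ref{L:stab}(b) applies. Hence a subsequence converges locally
uniformly off $S$ to some $\psi$. The convergence also holds in $L^2(Q)$ and, at
time $T$, in $H$.

Since $\RR:L^2(Q)\to C([0,T];H)$ is compact, \eqref{dtheta} gives $\eta_k\to\eta$
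in $L^2(Q)$, and \eqref{lin} follows. By monotonicity and Lemma~\ref{L:energy},
\[
\tfrac12\|\psi_k(T)\|_H^2+\|\nabla\psi_k\|_2^2
\le\int_Q\psi_k\frac{\delta G_k}{\eps_k}
\to\int_Q\psi(\bar G_\vp\psi+\bar G_\theta\eta)
=\tfrac12\|\psi(T)\|_H^2+\|\nabla\psi\|_2^2 .
\]
Thus $\psi_k\to\psi$ and $\delta F_k/\eps_k\to F_2'(\bp)\psi$ in $L^2(0,T;V)$.
Lemma~\ref{L:R} now gives $\eta_k(T)\to\eta(T)$ in $H$. By uniqueness the whole
sequence converges.

For a given $h$, let $h_k$ be its truncation at $\pm1/\eps_k$. This proves
existence, and \eqref{lip} gives the bound.
\end{proof}

A point $z_0\in\CC\cap Q$ is a (nondegenerate) \emph{grazing point} if
\begin{equation}\label{graz}
\bv(x_0+x,t_0+t)=(x-t\omega)\cdot B(x-t\omega)+bt^2+o(|x|^2+t^2)
\end{equation}
for a positive definite matrix $B$, a vector $\omega$, and $b>0$. The state then
touches the obstacle at an isolated point and leaves it again. Let $\Phi$ be the
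least nonnegative superharmonic majorant of $1-x\cdot Bx$ in $\R^3$, and let $E$
be its coincidence set. This set is an ellipsoid \cite{FS}. We put
\begin{equation}\label{kappa}
\kappa(z_0):=\frac{3\pi}4\,\frac{|\bar G(z_0)|\,|E|}{\sqrt b}.
\end{equation}
Given a finite set $\mathcal G$ of grazing points, choose disjoint closed balls
in $Q$ about them that contain no other point of $\CC$. Let $N_0(r)$ count the bad
cubes of size $r$ that do not meet these balls. The second counting condition is
\begin{itemize}
\item[\bf(H2)] {\bf(N)} holds, and $\sum_rrN_0(r)<\infty$ for some finite,
possibly empty, set $\mathcal G$ of grazing points.
\end{itemize}
By \eqref{graz}, small active cubes that meet the balls lie within Euclidean
distance $Cr$ of $\mathcal G$. So $N(r)\le N_0(r)+C/r$, and {\bf(H2)} implies
{\bf(H1)}. Using the unique multiplier and the solution of \eqref{lin}, define
\begin{equation}\label{Kform}
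\begin{aligned}
\KK(h):={}&\mathcal N(\psi,\eta)
+\int_Q\Big(\big(p\,\bar G_{\vp\vp}+F_2''(\bp)\dt q\big)\psi^2
+2p\,\bar G_{\vp\theta}\,\psi\eta\Big)
-\int_\Omega\big(F_2''(\bp)\,q\,\psi^2\big)(T)\\
&-\int_{\Greg}\frac{\partial_\nu p}{\bar G}\,|\partial_\nu\psi|^2\,dA\,dt
-\sum_{z\in\mathcal G}\kappa(z)\,\bp(z)p(z)\,\big(\bp(z)\psi(z)\big)_+^2 .
\end{aligned}
\end{equation}
At grazing points, $p$ and $\psi$ denote the continuous extensions from $\DD$,
whose existence is part of the next theorem.

\begin{theorem}\label{T:exp}
Assume {\bf(A1)}--{\bf(A4)} and {\bf(H2)}. The integral over $\Greg$ converges
absolutely, and $\KK$ is well defined and continuous on $L^2(Q)$. Under
\eqref{seq},
\begin{equation}\label{second}
j(u_k)=j(\bu)+\eps_k\int_Q(q+2\ell\bu)h_k
+\eps_k^2\Big(\ell\|h_k\|_2^2+\tfrac12\KK(h)+o(1)\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{L:lin} and Taylor's formula, $2\eps_k^{-2}\mathcal B_{u_k}$
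converges to the first line of \eqref{Kform}. In view of \eqref{id}, it remains to
study the measures $\mu_k:=\eps_k^{-2}\mu_{u_k}$.

\step{Step 1: regular points.}
Let $\bv$ be regular in $P_\rho(z_1)$, and integrate \eqref{mu} against a
continuous function supported in the relative interior of $P_{\rho/4}(z_1)$.
Lemma~\ref{L:stab}(b) applies with $Y=-\iota\psi$. Since $e$ has length
$\bar g^{1/2}$ in the metric, $\sigma^2=|\partial_\nu\psi|^2/\bar g$.

On $\CC$, the functions $\eps_k^{-2}v_k$ are bounded and converge pointwise to
$\frac12\sigma_+^2\one_\Gamma$, by \eqref{stab} and \eqref{blow}. By
Lemma~\ref{L:mult}, the first term in the bracket in \eqref{mu} therefore
contributes $\frac12\sigma_+^2\,\partial_\nu p\,dA\,dt$.

In the second term, write the integration point as
$(x_0+\eps_k\tau\mathbf e_3,t_0)$ with $z_0\in\Gamma$. Only $0<\tau<C$ matters.
We have $\eps_k^{-1}p\to\tau\,\partial_3p(z_0)$. By \eqref{blow}, the indicator
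function converges for a.e.\ $\tau$ to that of $\{e_3\tau+\sigma<0\}$, where
$e_3:=e\cdot\mathbf e_3>0$. Estimate \eqref{pd} provides an integrable majorant.
The contribution is
\[
\frac{\bar g\,\partial_3p\,\sigma_-^2}{2e_3^2}\,m\,dx_1dx_2\,dt
=\tfrac12\sigma_-^2\,\partial_\nu p\,dA\,dt,
\]
because $\partial_3p=e_3\bar g^{-1/2}\partial_\nu p$ and
$dA=m\,\bar g^{1/2}e_3^{-1}dx_1dx_2$.

On compact sets disjoint from $\Gamma$, the measure $\mu_k$ is eventually zero.
Using $\bar g=\iota\bar G$ and a partition of unity, we conclude that
\begin{equation}\label{loc}
\int\chi\,d\mu_k\to-\frac12\int_{\Greg}\chi\,
\frac{\partial_\nu p}{\bar G}\,|\partial_\nu\psi|^2\,dA\,dt
\end{equation}
for every $\chi\in C(\oQ)$ that vanishes near $S$.

\step{Step 2: the singular set outside $\mathcal G$.}
Let $O$ be the union of the balls about $\mathcal G$. The subdivision in the proof
of Proposition~\ref{P:sum} gives
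$|\mu_k|(\oQ\setminus O)\le C\|h_k\|_2^2$ for large $k$. By \eqref{loc}, the
integral over $\Greg$ converges absolutely. Taking truncations of $h$ for $h_k$
shows that it is a bounded quadratic form in $h$.

For small dyadic $\rho$, choose $0\le\chi\le1$ that vanishes near $S$ and equals
one both on the cubes of size $\rho$ that are not bad and at distance at least
$\rho$ from $S$. By \eqref{tail},
\[
\limsup_k\int_{\oQ\setminus O}(1-\chi)\,d|\mu_k|\le C\sum_{r\le\rho}rN_0(r).
\]
The right side tends to zero with $\rho$. Hence $2\mu_k(\oQ\setminus O)$ converges
to the $\Greg$ term of \eqref{Kform}.

\step{Step 3: grazing points.}
Translate a point of $\mathcal G$ to the origin, and let $g_0:=\bar g(0)$. The
bound $|\Lambda|(K)\le Cr^3$ excludes atoms. So $\Lambda=0$ near the origin, and
$p$ extends continuously to it.

By \eqref{graz} and \eqref{lip}, the nearby zeros of $v_k$ satisfy
$|x|+|t|\le C\eps_k^{1/2}$. Let $Z_k$ be the heat potential in $\R^3\times\R$ of
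the restriction of $g_k$ to this zero set. Comparison with the Newtonian
potential of a ball gives
\begin{equation}\label{pot}
0\le Z_k\le C\eps_k^{3/2}\big(|x|+\eps_k^{1/2}\big)^{-1}.
\end{equation}
Near the origin, the functions $(v_k-\bv-Z_k)/\eps_k$ are bounded and solve heat
equations with sources bounded in $L^{10}$. So they are equicontinuous. By
\eqref{pot} they converge a.e.\ to $-\iota\psi$. Hence $\psi$ extends
continuously, and the convergence is uniform near the origin. Put
$\psi_0:=\iota\psi(0)$.

Fix $\tau\in\R$, set $\varsigma:=\psi_0-b\tau^2$, and consider
\[
U_k(y,s):=\eps_k^{-1}v_k\big(\eps_k^{1/2}(y+\tau\omega),\,
\eps_k^{1/2}\tau+\eps_ks\big).
\]
The same rescalings of $\bv$ converge to $y\cdot By+b\tau^2$, so
$2\operatorname{tr}B=g_0$. By \eqref{pot}, every limit $U$ of $U_k$ is a solution
on $\R^3\times\R$ with load $g_0$ and
\[
|U(y,s)-y\cdot By+\varsigma|\le C_\tau(1+|y|)^{-1}.
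\]
There is only one such solution. Indeed, the modulus of the difference of two is
subcaloric by \eqref{K} and decays in $y$ uniformly in $s$, so comparison from
$s=-\infty$ shows that it vanishes. Consequently $U=y\cdot By-\varsigma$ if
$\varsigma\le0$, and
$U=y\cdot By-\varsigma+\varsigma\,\Phi(y/\sqrt\varsigma)$ if $\varsigma>0$.

It follows that $|\{U_k(\cdot,0)=0\}|\to\varsigma_+^{3/2}|E|$. Dominated
convergence in $\tau$ gives, for the zero set near the origin,
\[
\eps_k^{-2}|\{v_k=0\}|\to|E|\int_\R(\psi_0-b\tau^2)_+^{3/2}\,d\tau
=\frac{3\pi}8\,\frac{|E|}{\sqrt b}\,(\psi_0)_+^2 .
\]
By \eqref{mu}, $2\mu_k(O)$ converges to the last term of \eqref{Kform}. This
proves \eqref{second}. The point terms are continuous in $h$ by
Lemma~\ref{L:lin}, and the other terms of $\KK$ are bounded quadratic forms.
\end{proof}

The \emph{second variation} is $\HH(h):=2\ell\|h\|_2^2+\KK(h)$. The critical cone
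$\Ucr$ consists of those $h\in L^2(Q)$ for which, almost everywhere,
\[
h\ge0\ \text{ on }\{\bu=u_*\},\qquad h\le0\ \text{ on }\{\bu=u^*\},\qquad
h=0\ \text{ on }\{q+2\ell\bu\ne0\}.
\]
We arrive at the main result.

\begin{theorem}\label{T:main}
Assume {\bf(A1)}--{\bf(A4)}. Let $\bu\in\Uad$ satisfy {\bf(H2)}, and let
$(p,q,\Lambda)$ be its unique multiplier.

{\rm(i)} If $\bu$ is a local minimizer of {\rm(CP)}, then \eqref{vi} holds and
$\HH\ge0$ on $\Ucr$.

{\rm(ii)} Let $\ell>0$. There exist $c,\rho>0$ such that
\begin{equation}\label{growth}
j(u)\ge j(\bu)+c\|u-\bu\|_2^2\qquad
\text{for all }u\in\Uad\text{ with }\|u-\bu\|_2\le\rho
\end{equation}
if and only if \eqref{vi} holds and $\HH>0$ on $\Ucr\setminus\{0\}$.
\end{theorem}

\begin{proof}
Given \eqref{second}, the argument is the usual one for box constraints; compare
\cite{Tro}.

(i) Theorems~\ref{T:first} and~\ref{T:unique} give \eqref{vi}. For $h\in\Ucr$,
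define $h^n$ by setting $h$ equal to zero where $|h|>n$, where $0<\bu-u_*<1/n$,
and where $0<u^*-\bu<1/n$. Then $h^n\in\Ucr$, $h^n\to h$ in $L^2(Q)$, and
$\bu+\eps h^n\in\Uad$ for $0<\eps\le n^{-2}$. By \eqref{second}, $\HH(h^n)\ge0$.
Continuity gives $\HH(h)\ge0$.

(ii) If \eqref{growth} holds, the same argument gives $\HH(h)\ge2c\|h\|_2^2$ on
$\Ucr$. Conversely, assume \eqref{vi} and suppose that \eqref{growth} fails. Then
there are admissible $u_k$ as in \eqref{seq} with $\|h_k\|_2=1$ and
$j(u_k)\le j(\bu)+o(\eps_k^2)$. By \eqref{vi} and \eqref{second},
\[
0\le\eps_k^{-1}\int_Q(q+2\ell\bu)h_k\le-\ell-\tfrac12\KK(h)+o(1).
\]
The weak limit $h$ satisfies the two sign conditions, and
$\int_Q(q+2\ell\bu)h=0$. The integrand is nonnegative by \eqref{vi}, so
$h\in\Ucr$. Moreover, $2\ell+\KK(h)\le0$. Hence $h\ne0$, and $\HH(h)\le0$ because
$\|h\|_2\le1$.
\end{proof}

\section{Discussion of the hypotheses}\label{S:hyp}

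Throughout this section, {\bf(A1)}--{\bf(A4)} hold. We use the standard growth
bound
\begin{equation}\label{QG}
v(z')\le C\big(v(z)+|z-z'|^2\big),
\end{equation}
which holds on compact parts of the charts, uniformly in the control. We recall
its proof. If it fails at points $z_k$, let $r_k$ be the largest radius for which
$s_k:=\sup_{|z-z_k|\le r_k}v_k$ equals $k(v_k(z_k)+r_k^2)$. Then $r_k\to0$. Dilate
by $r_k$ about $z_k$ and divide by $s_k$. A subsequence converges to a nonzero,
nonnegative caloric function of quadratic growth that vanishes at the origin. This
contradicts the strong maximum principle and uniqueness for the Cauchy problem.

\begin{proposition}\label{P:sob}
Assume {\bf(N)}, and let $\sqrt{1-\bp^2}=\Theta_+$ for some $\Theta\in\WW_s$,
where $1<s<\infty$. Then $\sum_rr^{5-s}N(r)<\infty$. In particular, $s=2$ gives
{\bf(H1)}, and $s=4$ gives {\bf(H2)} with $\mathcal G=\emptyset$.
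\end{proposition}

\begin{proof}
In a chart, put $f:=|\dt\Theta|+|D^2\Theta|$. We claim that there are $R\ge64$ and
$\delta>0$ such that an active cube $K$ of size $r\le\delta$ is not bad if the
mean of $f$ over $P_{Rr}(z_K)$ is at most $\delta/r$.

Fix $R$ and take such cubes $K_k$ with $\delta_k\to0$. By \eqref{QG}, a
subsequence of the rescalings of $\bv$ by $r_k$ about $z_{K_k}$ converges to a
solution $U$ with constant coefficients. Activity and \eqref{ND} give
$\inf_{P_2}U\le1$ and $\sup_{P_4}U\ge c$. Let $\Theta_k$ be $r_k^{-1}\Theta$ in
the rescaled variables. Then $(\Theta_k)_+\to\sqrt{2U}$. The parabolic Poincar\'e
inequality gives affine functions $l_k(x)$ with $\Theta_k-l_k\to0$ in $L^1(P_R)$.
Along a subsequence, the $l_k$ converge a.e.\ on $P_R\cap\{U>0\}$, and hence
everywhere.

Thus $U=\frac12(e\cdot x+\sigma)_+^2$ in $P_R$. The equation forces $e$ to be
normalized, and the two bounds on $U$ give $|\sigma|\le C$ independently of $R$.
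So $R^{-2}|U-\Pi_e|\le C/R$ in $P_R$. If $R$ is large, Lemma~\ref{L:flat} applies
in $P_{Rr_k}(z_{K_k})$ for large $k$. This proves the claim.

Consequently, the uncentered parabolic maximal function $\mathcal Mf$ is at least
$\delta/r$ on every small bad cube of size $r$. By the Hardy--Littlewood theorem,
in each chart
\[
\sum_{r\le\delta}r^{5-s}N(r)\le\sum_rr^{-s}|\{\mathcal Mf\ge\delta/r\}|
\le C\|f\|_{L^s}^s .\qedhere
\]
\end{proof}

A point $z_0\in\CC\cap Q$ is a (nondegenerate) \emph{nucleation point} if
\begin{equation}\label{nuc}
\bv(z_0+z)=x\cdot Bx-bt+o(|z|^2)\qquad\text{for }t\le0,
\end{equation}
with $B$ positive definite and $b>0$. This condition involves only the state up
to the time of contact.

\begin{proposition}\label{P:nuc}
Assume {\bf(N)}. Nucleation points are isolated in $S$. If every point of $S$ is a
nucleation or grazing point, then $N_0$ is bounded when $\mathcal G$ is the set of
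all grazing points, so {\bf(H2)} holds. If $S$ contains only nucleation points,
then $N(r)\le C$ uniformly for all admissible controls in an $L^2$ neighborhood of
$\bu$.
\end{proposition}

\begin{proof}
\step{Step 1: the profile.}
Let $z_0$ be a nucleation point. By \eqref{QG}, the rescalings of $\bv$ about
$z_0$ have a limit $U$ on $\R^3\times\R$. It is a solution of quadratic growth
with load $g_0:=\bar g(z_0)$, and it equals $x\cdot Bx-bt$ for $t\le0$. These
properties determine $U$, by \eqref{K}. So $U$ is parabolically homogeneous of
degree two.

The function $\tilde U:=\frac12(U(x+y,t)+U(x-y,t))$ is nonnegative and satisfies
$(\dt-\Delta)\tilde U\ge-g_0$. Hence $(U-\tilde U)_+$ is subcaloric. It vanishes
for $t\le0$, and therefore everywhere. Thus $U$ is convex in $x$. For $t>0$, the
convex set $\{U(\cdot,t)=0\}$ has positive measure. Otherwise $U$ would equal the
polynomial for all times and would become negative.

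Let $z_1\ne0$ be a free boundary point of $U$, so that $t_1>0$. The identity
$2t\,\dt U=2U-x\cdot\nabla U$ shows that $\dt U$ is H\"older continuous near $z_1$
and vanishes on $\{U=0\}$. Hence $U(\cdot,t_1)$ solves the elliptic obstacle
problem $\Delta U=(g_0+\dt U)\one_{\{U>0\}}$, with a H\"older load that is positive
near $x_1$. By \cite{Caf,Bla}, at a free boundary point where the zero set has
positive density, such a solution equals $\Pi_e(x-x_1)+o(|x-x_1|^2)$ for a
normalized $e$. Since $\dt U(z_1)=0$, we obtain
\begin{equation}\label{Uflat}
U(z)=\Pi_e(x-x_1)+o(|z-z_1|^2).
\end{equation}

Now let points of $\Gamma\setminus\{z_0\}$ tend to $z_0$, and rescale by their
distance from $z_0$. By \eqref{ND}, they accumulate at such a point $z_1$. By
\eqref{Uflat} and Lemma~\ref{L:flat}, they eventually belong to $\Greg$. So $z_0$
is isolated in $S$. Under the hypothesis of the second assertion, the compact set
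$S$ is therefore finite.

\step{Step 2: persistence.}
Let $u_k\to\bu$ in $L^2(Q)$. Choose $\rho$ such that $\bv>0$ on
$\overline{P_\rho(z_0)}\setminus\{z_0\}$. Let $z_k$ be an earliest zero of $v_k$
in $\overline{B_\rho(x_0)}\times[t_0-\rho^2,T]$. Such zeros exist for large $k$
and tend to $z_0$. Otherwise $\bv$ would solve the linear equation in a full
neighborhood of $z_0$, with $\dt\bv(z_0)=-b<0$, which contradicts $\bv\ge0$.

Schauder estimates up to time $t_k$ give
\[
v_k(z_k+z)=x\cdot B_kx-b_kt+O(|z|^{5/2})\qquad\text{for }t\le0,
\]
uniformly in $k$, with $(B_k,b_k)\to(B,b)$. Hence the rescalings of $v_k$ about
$z_k$, by any $\rho_k\to0$, converge to $U$.

\step{Step 3: counting.}
Suppose that one of the two asserted bounds fails. Then there are controls
$u_k\to\bu$ and sizes $r_k\to0$ for which the relevant number of bad cubes tends
to infinity; for the bound on $N_0$ we have $u_k=\bu$. We can select counted bad
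cubes $K_k$ whose distance $\rho_k$ from the points $z_k$ of Step~2 satisfies
$\rho_k/r_k\to\infty$. If there are no nucleation points, put $\rho_k:=1$.

If $\rho_k\not\to0$, then activity and \eqref{ND} show that a subsequence of the
$K_k$ converges to a point of $\Greg$. Lemma~\ref{L:flat} then applies to $v_k$ in
$P_c(z_{K_k})$ for some fixed $c>0$. If $\rho_k\to0$, rescale by $\rho_k$. The
cubes accumulate at a free boundary point $z_1\ne0$ of $U$. By \eqref{Uflat},
Lemma~\ref{L:flat} applies in $P_{c\rho_k}(z_{K_k})$. In both cases $K_k$ is not
bad for some large $k$, a contradiction.
\end{proof}

The uniformity gives a result whose hypothesis concerns a known control rather
than an optimal one.

\begin{corollary}\label{C:global}
Let $u^0$ be the element of $\Uad$ with least $L^2$ norm. Suppose that its state
satisfies {\bf(N)} and that all its singular points are nucleation points. Then,
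for all sufficiently large $\ell$, exactly one admissible control has a multiplier
satisfying \eqref{vi}, and it is the global minimizer of {\rm(CP)}.
\end{corollary}

\begin{proof}
Such a control is the projection of $-q/(2\ell)$ onto $\Uad$. By
Remark~\ref{R:bound}, it lies within $C/\ell$ of $u^0$. Near $u^0$ we can use
fixed charts and cubes. The constants in Lemma~\ref{L:id} and
Proposition~\ref{P:sum} are then uniform and independent of $\ell$, and
$N(r)\le C$ by Proposition~\ref{P:nuc}. For two such controls, \eqref{id},
\eqref{vi} and \eqref{sum} give
\[
j(u_2)-j(u_1)\ge(\ell-C)\|u_2-u_1\|_2^2,
\]
and the same inequality with the indices exchanged. So $u_1=u_2$ for large $\ell$.
Theorems~\ref{T:known} and~\ref{T:first} complete the proof.
\end{proof}

\begin{example}[Sharpness]\label{E:sharp}
Let $F_2(r)=1-r^2$, $z_0\in Q$ and $0<b\le1$. Take $\chi\in C_c^\infty(Q)$ with
small support, $0\le\chi\le1$, and $\chi=1$ near $z_0$. Put
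\[
\bp:=1-\chi\Big(\frac{|x-x_0|^2}6+b(t-t_0)^2\Big)-\frac{1-\chi}2,\qquad
\bar\theta:=2\theta_c-\theta_c^2\,\frac{\dt\bp-\Delta\bp}{2\bp}.
\]
Set $\bar w:=1*\bar\theta$ and $\bar\xi:=0$, and define $\bu$ by \eqref{s2}. This
is a smooth state with constant initial data, and its derivatives are bounded
independently of $b$. We have $\CC=\{z_0\}$ and $\bar G(z_0)=1$, and $z_0$ is a
grazing point. The set $E$ is the ball of radius $\sqrt2$, so
$\kappa(z_0)=2\sqrt2\,\pi^2/\sqrt b$. Moreover,
\[
N(r)\le C/r,\qquad\sqrt{1-\bp^2}\in\WW_s\quad\text{for every }s<4 .
\]

Let $k_1=k_2=k_5=k_6=1$ and $k_3=k_4=0$, and take constant bounds
$u^*=-u_*>\|\bu\|_\infty$. Define $\vp_Q,w_Q',\vp_\Omega,w_\Omega'$ so that
$(p,q,\Lambda):=(\ell\chi,-2\ell\bu,0)$ solves \eqref{a1}--\eqref{a2}. Then
{\bf(A1)}--{\bf(A4)} hold, this triple is the multiplier, \eqref{vi} holds, and
$\Ucr=L^2(Q)$.

Fix $\ell>0$, independently of $b$, so small that $\mathcal N$ dominates the other
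terms in the first line of \eqref{Kform}. Without its point term, $\HH(h)$ is then
at least $2\ell\|h\|_2^2$ for every $h$. Now choose
\[
\psi:=\chi,\qquad\eta:=\frac{\dt\chi-\Delta\chi-\bar G_\vp\chi}{\bar G_\theta},
\qquad h:=\dt\big(\eta+F_2'(\bp)\chi\big)-\Delta(\alpha\eta+\beta\,1*\eta).
\]
These functions solve \eqref{lin}, and
$\HH(h)\le C-2\sqrt2\,\pi^2\ell/\sqrt b<0$ for small $b$. By
Theorem~\ref{T:main}, $\bu$ is not a local minimizer.

Thus the point terms cannot be omitted. In the version of Theorem~\ref{T:main}
with $\mathcal G=\emptyset$, the condition $\sum rN(r)<\infty$ cannot be weakened
to $\sup rN(r)<\infty$, nor can $\Theta\in\WW_4$ be weakened to
$\Theta\in\bigcap_{s<4}\WW_s$.
\end{example}

\begin{remark}
States with nucleation are obtained in the same way. Carry out the construction
on $[0,t_0]$ with $1-\bp=\frac1{12}|x-x_0|^2+\frac12(t_0-t)$ near $z_0$, and
extend the control by zero. If $T-t_0>0$ is small, then {\bf(N)} holds, and
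$S=\{z_0\}$ by Proposition~\ref{P:nuc}. Hence Theorem~\ref{T:main} applies at
every admissible control in a neighborhood of this one.
\end{remark}

\end{document}
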